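# A staircase law for the number of cuts in subsolutions of discretized convex control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex control problem for an Itô diffusion, with affine dynamics, compact action set and costs of at most quadratic growth, is discretized with $N$ Euler steps. Its minimal costs are bounded from below by subsolutions that are maxima of $K$ affine functions (cuts) at each step. If $N^{k/2}\ll K\ll N^{(k+1)/2}$, the best such bound is shown to converge to the largest convex subsolution of a Hamilton-Jacobi-Bellman equation in which the Hessian is replaced by its most favorable minorant of rank at most $k$. In particular, $o(\sqrt N)$ cuts do asymptotically no better than ignoring the noise. For additive noise of constant rank $r$ and strongly convex terminal costs, the number of cuts needed for a fixed small accuracy is of exact order $N^{r/2}$. The same method gives the memory needed to track a random walk in mean square.

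2020 AMS subject classifications: 49L25, 90C15, 90C39, 93E20.

Key words and phrases: convex stochastic control, discrete-time subsolution, stochastic dual dynamic programming, viscosity solution, truncated Laplacian.

## 1 Introduction

In this article we determine, in the limit of small time steps, the best lower bound on the costs of a convex stochastic control problem that a subsolution with a given number of cuts can provide.

Fischer (2011) constructs subsolutions of discrete-time control problems as pointwise maxima of base functions, which are added one at a time along simulated trajectories. For convex problems he proposes affine base functions. This variant is carried out in Bet and Fischer (2021), and it is closely related to stochastic dual dynamic programming, or SDDP (Pereira and Pinto, 1991). His main example is the Euler scheme with $N$ steps for a controlled diffusion, and he shows that the Lipschitz constants of the value functions stay bounded as $N$ grows. In the convex case, the number of cuts needed to *approximate* these functions on a bounded set is therefore independent of $N$. One may ask whether good *subsolutions* can be equally small and, if not, what is obtained from fewer cuts than necessary.

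We answer both questions for dynamics that are affine in state and control, a compact convex action set, and nonnegative convex costs of at most quadratic growth. The diffusion coefficient may be degenerate and controlled. The noise in the Euler scheme may have any law with mean zero, identity covariance and finite fourth moment. Suppose that $K$ cuts are allowed at each time step, and that they are chosen in the best possible way. As a function of $\log K/\log N$, the limit of the resulting lower bound is a step function, which can jump only at multiples of $1/2$. In the whole range $N^{k/2}\ll K\ll N^{(k+1)/2}$ the limit is given by one function $V^{(k)}$ (Theorem 1). If the diffusion coefficient $\sigma$ is not controlled, then $V^{(k)}$ is the largest convex subsolution of

$$\partial_t u+\min_{\gamma}\{f+b\cdot Du\}+\frac12\sum_{i=1}^k\lambda_i\big(\sigma^{\mathsf T}D^2u\,\sigma\big)=0,\qquad u(T,.)=F,$$

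where $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues. Each factor $\sqrt N$ in the number of cuts thus buys one direction of the noise, and a smaller power of $N$ buys nothing unless it crosses a threshold.

Two consequences concern a fixed accuracy. If $\sigma$ has rank at most $r$, then $O(N^{r/2})$ cuts suffice, so the exponent does not depend on the dimension of the state. If the noise is additive of rank $r$ and the terminal costs are strongly convex, then order $N^{r/2}$ cuts are necessary for every sufficiently small accuracy (Theorem 2). This holds for each individual problem of that kind and for every method of generating the cuts.

The reason for the steps is geometric. A piecewise affine function profits from the noise only within distance $\sqrt h$ of its kinks, $h$ being the time step. If it has $o(h^{-(k+1)/2})$ pieces on $\mathbb R^d$, then most points lie in a piece that is much longer than $\sqrt h$ in $d-k$ directions. The trajectories that matter might, however, stay among the exceptional points. We deal with this by translating the test function. The height at which the translate touches the subsolution is again piecewise affine, as a function of the translation, and its average serves as a Lyapunov function.

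Earlier work on the complexity of cutting plane methods in dynamic programming concerns particular algorithms in the worst case. Lan (2022) and Zhang and Sun (2022) bound the number of iterations by covering the state space; see also Leclère (2026) on the dependence on the horizon. For accuracy $\varepsilon$, Zhang and Sun obtain an upper bound with exponent $d$ in $N/\varepsilon$, and they construct convex examples on which their algorithm needs order $(N/\varepsilon)^{d/2-1}$ iterations. Gaubert et al. (2011) give lower bounds for approximating a single function by maxima of base functions. None of these results describes what is obtained below the threshold of convergence.

Our construction of subsolutions uses aggregation bounds, which are classical in stochastic programming (Birge, 1985; Wright, 1994). It also uses a correspondence between affine pieces and the states of a finite automaton, familiar from partially observed control (Sondik, 1978). The passage to the limit follows Barles and Souganidis (1991). Averaging over translates is in the spirit of the shaken coefficients of Krylov (2000) and the sliding paraboloids of Savin (2007). Partial sums of eigenvalues of the Hessian are known as truncated Laplacians (e.g. Birindelli et al., 2018).

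Through the correspondence with automata, our question is related to the coin problem of computer science. Braverman et al. (2020) show that order $\log n$ bits of memory are needed to find the majority of $n$ fair coin tosses, and they treat several copies of the problem; see also Braverman et al. (2021). For tracking an $r$-dimensional random walk in mean square we obtain the exact trade-off away from the thresholds. With $n^{k/2}\ll K\ll n^{(k+1)/2}$ states, $k<r$, the largest fraction of the variance that can be recovered tends to $k/r$ (Theorem 3).

Section 2 describes the control problems, and Section 3 states the main results. Section 4 bounds what few cuts can achieve, Section 5 constructs matching subsolutions, and Section 6 combines the two. Section 7 gives bounds for a fixed number of steps. Section 8 discusses the scope of the results. Appendix A collects properties of the limit Hamiltonian.

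## 2 The class of control problems

Consider the problem of minimizing

$$\mathbf E\left[\int_0^T f\big(t,X(t),\gamma(t)\big)dt+F(X(T))\right],\qquad dX=b(t,X,\gamma)\,dt+\sigma(t,X,\gamma)\,dW,$$

where $X$ takes values in $\mathbb R^d$, $W$ is a $d_1$-dimensional Wiener process, and the control $\gamma$ takes values in $\Gamma$. For $N\in\mathbb N$ put $h\doteq T/N$ and $t_j\doteq jh$. The Euler scheme has the *system function*

$$\Psi(j,x,\gamma,y)\doteq x+h\,b(t_j,x,\gamma)+\sqrt h\,\sigma(t_j,x,\gamma)y$$

and is driven by independent copies $\xi_j$ of an $\mathbb R^{d_1}$-valued random variable $\xi$ with law $\mu$. Its *Bellman operators* are

$$\mathcal L_j(\varphi)(x)\doteq\inf_{\gamma\in\Gamma}\Big\{h f(t_j,x,\gamma)+\mathbf E\,\varphi\big(\Psi(j,x,\gamma,\xi)\big)\Big\}.$$

Its *value function* satisfies $V_N(N,.)=F$ and $V_N(j,.)=\mathcal L_j(V_N(j+1,.))$.

The following assumptions are in force throughout.

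(A1) $\Gamma$ is a nonempty compact convex subset of a Euclidean space.

(A2) The coefficients $b,\sigma$ are continuous, and affine in $(x,\gamma)$ for each $t$.

(A3) The function $f$ is continuous, and convex in $(x,\gamma)$ for each $t$. The function $F$ is convex, and $0\le f,F\le C(1+|x|^2)$.

(A4) The law $\mu$ has mean zero, identity covariance and finite fourth moment.

We write $\|.\|_p$ for the $L^p$ norm of a random vector. For matrices, $\langle\sigma,\sigma'\rangle\doteq\operatorname{tr}(\sigma^{\mathsf T}\sigma')$ and $|\sigma|^2\doteq\langle\sigma,\sigma\rangle$. Balls $B_\rho(x)$ are closed, and $B_\rho\doteq B_\rho(0)$. Constants $C$ never depend on $N$.

The operators $\mathcal L_j$ are monotone and preserve convexity. By (A3), $f$ and $F$ are Lipschitz in $x$ on $B_R$ with constant $C(1+R)$. Burkholder's and Gronwall's inequalities show that every state sequence with $X_j=x$, under any non-anticipating control, satisfies

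$$\|X_l-x\|_4\le C(1+|x|)\sqrt{t_l-t_j},\qquad l\ge j. \tag{1}$$

Consequently,

$$0\le V_N(j,x)\le F(x)+C(1+|x|^2)\sqrt{T-t_j}. \tag{2}$$

**Definition 1.** A function $w:\{0,\dots,N\}\times\mathbb R^d\to\mathbb R$, convex in $x$, is a *subsolution* if $w(N,.)\le F$ and $w(j,.)\le\mathcal L_j(w(j+1,.))$ for all $j<N$. It has *size at most $K$* if each $w(j,.)$ is a maximum of at most $K$ affine functions.

Every subsolution lies below $V_N$. The object of study is the best lower bound that $K$ cuts per step can give at an initial state $x_0$:

$$V_{N,K}(x_0)\doteq\sup\big\{w(0,x_0):\ w\text{ is a subsolution of size at most }K\big\}.$$

It is convenient to make $t=0$ an interior time. We freeze the coefficients at their time zero values on $[-T,0]$ and admit indices $j\ge-N$. Since the costs are nonnegative, any subsolution $w$ may be replaced by $\max\{w,0\}$, at the price of one more cut, and then continued by zero to earlier times. By convexity and (2), nonnegative subsolutions are Lipschitz in $x$ on each ball, uniformly in $j$ and $N$.

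## 3 The limit of the best lower bound

The Hamiltonian of the continuous-time problem is

$$H(t,x,p,A)\doteq\min_{\gamma\in\Gamma}\Big\{f(t,x,\gamma)+b(t,x,\gamma)\cdot p+\tfrac12\big\langle\sigma(t,x,\gamma),A\,\sigma(t,x,\gamma)\big\rangle\Big\}.$$

For $k\in\{0,\dots,d\}$ and symmetric matrices $M\ge0$, define

$$H_k(t,x,p,M)\doteq\max\big\{H(t,x,p,A):\ 0\le A\le M,\ \operatorname{rank}A\le k\big\}.$$

The next lemma is proved in Appendix A.

**Lemma 1.**

*(a) $H_k$ is continuous. If $\sigma$ does not depend on $\gamma$, then $H_k(t,x,p,M)-H(t,x,p,0)$ is half the sum of the $\min\{k,d_1\}$ largest eigenvalues of $\sigma^{\mathsf T}M\sigma$.*

*(b) Let $A\ge0$, let $\gamma_*$ attain the minimum in $H(t,x,p,A)$, and put $\sigma_*\doteq\sigma(t,x,\gamma_*)$. Then for all $\gamma\in\Gamma$,*

$$f(t,x,\gamma)+b(t,x,\gamma)\cdot p+\langle\sigma(t,x,\gamma),A\sigma_*\rangle-\tfrac12\langle\sigma_*,A\sigma_*\rangle\ge H(t,x,p,A).$$

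*(c) If $\operatorname{rank}\sigma\le k$ everywhere, then $H_k(t,x,p,M)=H(t,x,p,M)$ for all $M\ge0$.*

*(d) Let $\alpha>0$ and $0\le A\le M$, and suppose that $v\cdot Mv-v'\cdot M'v'\le\alpha|v-v'|^2$ for all $v,v'$. Then there is $A'$ of the same rank as $A$ such that $0\le A'\le M'$ and $v\cdot Av-v'\cdot A'v'\le\alpha|v-v'|^2$ for all $v,v'$.*

**Definition 2.** An upper semicontinuous function $u:(-T,T]\times\mathbb R^d\to[0,\infty)$ is a *$k$-subsolution* if:

(i) $u$ is convex in $x$, $u\le C(1+|x|^2)$ for some $C$, and $u(T,.)\le F$;

(ii) whenever $\varphi$ is smooth and $u-\varphi$ has a local maximum at $(t,x)$ with $t<T$, then at this point

$$\partial_t\varphi+H_k(t,x,D\varphi,D^2\varphi)\ge0. \tag{3}$$

Convexity forces $D^2\varphi\ge0$ in (ii), so (3) makes sense. Let $V^{(k)}$ be the pointwise supremum of all $k$-subsolutions. Then $V^{(0)}\le V^{(1)}\le\dots\le V^{(d)}$.

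**Theorem 1.** *Assume (A1)–(A4). Let $x_0\in\mathbb R^d$, $k\in\{0,\dots,d\}$, and let $(K_N)$ be positive integers.*

*(a) If $K_N/N^{k/2}\to\infty$, then $\liminf_N V_{N,K_N}(x_0)\ge V^{(k)}(0,x_0)$.*

*(b) If $K_N/N^{(k+1)/2}\to0$, or if $k=d$, then $\limsup_N V_{N,K_N}(x_0)\le V^{(k)}(0,x_0)$.*

*In particular,*

$$V_{N,K_N}(x_0)\longrightarrow V^{(k)}(0,x_0)\qquad\text{whenever }N^{k/2}\ll K_N\ll N^{(k+1)/2}.$$

*Moreover, $V^{(k)}$ is a continuous $k$-subsolution, and $V_N(0,x_0)\to V^{(d)}(0,x_0)$.*

The top step $V^{(d)}$ is thus the limit of the minimal costs. The Hamiltonian $H_0$ is that of the problem with $\sigma\equiv0$. Applying the theorem to that problem shows that the bottom step $V^{(0)}$ is the limit of the minimal costs without noise. All steps can be distinct: if $b=0$, $f=0$, $\sigma=I$ and $F(x)=|x|^2$, then $V^{(k)}(0,0)=kT$ (Remark 1).

For $v\in\mathbb R$, let $K_N(v)$ be the least size of a subsolution with $w(0,x_0)\ge v$.

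**Corollary 1.** *Assume (A1)–(A4).*

*(a) If $v<V^{(k)}(0,x_0)$, then $K_N(v)=O(N^{k/2})$. If also $k\ge1$ and $v>V^{(k-1)}(0,x_0)$, then $K_N(v)$ is of exact order $N^{k/2}$.*

*(b) If $\operatorname{rank}\sigma\le r$ everywhere, then $K_N(v)=O(N^{r/2})$ for every $v<V^{(d)}(0,x_0)$.*

The exponent in (b) is attained by every problem of the following kind.

**Theorem 2.** *Assume (A1)–(A4). Suppose that $\sigma$ depends on time only, that $\sigma(T)$ has rank $r\ge1$, and that $F-\kappa|x|^2$ is convex for some $\kappa>0$. For every $x_0$ there are $c,\varepsilon_0>0$ such that, for all $N$ and $K$,*

$$K\le cN^{r/2}\quad\Longrightarrow\quad V_{N,K}(x_0)\le V_N(0,x_0)-\varepsilon_0 .$$

*If in addition $\operatorname{rank}\sigma(t)\le r$ for all $t$, then for each fixed $\varepsilon\in(0,\varepsilon_0)$ the least size of a subsolution with $w(0,x_0)\ge V_N(0,x_0)-\varepsilon$ is of exact order $N^{r/2}$.*

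## 4 Subsolutions with few cuts

Let $g$ be a maximum of finitely many affine functions on $\mathbb R^d$, and let $k<d$. Call a point $y$ *$s$-flat* if there is a subspace $E$ of dimension $d-k$ such that $g$ is affine on $y+(E\cap B_s)$. The $s$-flat points form a closed set.

**Lemma 2.** *If $g$ is a maximum of $K$ affine functions, then the points of $B_\rho$ that are not $s$-flat make up a fraction at most $d^{d+1}K^{1/(k+1)}s/\rho$ of its volume.*

*Proof.* Up to a null set, $B_\rho$ is the disjoint union of at most $K$ convex bodies $P_i$, on each of which $g$ is affine. Let $v_i$ be their volume fractions. By the theorem of John (1948), $P_i$ contains an ellipsoid, with center $c_i$ say, whose dilation about $c_i$ by the factor $d$ contains $P_i$. Let $E_i$ be spanned by its $d-k$ longest axes, and let $a_i$ be the shortest of these semi-axes. Then $k+1$ semi-axes are at most $a_i$, and all are at most $\rho$. Hence

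$$v_i\le d^d(a_i/\rho)^{k+1}.$$

Put $\lambda\doteq s/a_i$. If $\lambda<1$, $y\in P_i$ and $z\in E_i\cap B_s$, then

$$(1-\lambda)y+\lambda c_i+z=(1-\lambda)y+\lambda(c_i+z/\lambda)\in P_i .$$

So all points of $(1-\lambda)P_i+\lambda c_i$ are $s$-flat, and the remaining fraction of $P_i$ is at most $d\lambda$. This bound is trivial if $\lambda\ge1$. The fraction of $B_\rho$ in question is therefore at most

$$\sum_i\frac{d\,s\,v_i}{a_i}\le d^{d+1}\frac s\rho\sum_i v_i^{k/(k+1)}\le d^{d+1}\frac s\rho K^{1/(k+1)},$$

by Hölder's inequality. □

For a centered random vector $\zeta$ we use the centered truncation

$$\zeta^R\doteq\zeta\mathbf 1_{\{|\zeta|\le R\}}-\mathbf E\big[\zeta\mathbf 1_{\{|\zeta|\le R\}}\big].$$

It satisfies $|\zeta^R|\le2R$, $\|\zeta^R\|_4\le2\|\zeta\|_4$ and $\mathbf E|\zeta-\zeta^R|^2\le\mathbf E|\zeta|^4/R^2$.

**Proposition 1.** *Let $w_N$ be nonnegative subsolutions, with $N$ running through an infinite set. If $k<d$, suppose that $w_N$ has size at most $K_N=o(N^{(k+1)/2})$. Then*

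$$\bar u(t,x)\doteq\limsup_{N\to\infty,\ t_j\to t,\ x'\to x}w_N(j,x')$$

*is a $k$-subsolution.*

*Proof.* The function $\bar u$ is upper semicontinuous. By the uniform Lipschitz bound we may take $x'=x$ in its definition, so it is convex in $x$. The other conditions in (i) follow from (2).

*Step 1: localization.* Suppose that $\bar u-\varphi$ has a local maximum at $(t_*,x_*)$, $t_*<T$, at which (3) fails. We add to $\varphi$ a constant and a small multiple of $|x-x_*|^2+(t-t_*)^2$. We may thus assume that the maximum is strict and equal to zero, and that $M\doteq D^2\varphi(t_*,x_*)$ is positive definite. We may also assume that $\varphi$ and its derivatives are bounded.

For a subspace $E$ of dimension $d-k$, let $P$ be the projection onto $E$ that is orthogonal for the scalar product given by $M$. These projections are bounded uniformly in $E$. The matrix $(I-P)^{\mathsf T}M(I-P)$ has rank $k$ and lies between $0$ and $M$. By uniform continuity there are $\eta,\tau>0$ such that

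$$\partial_t\varphi(t,x)+H\big(t,x+y,D\varphi(t,x),(I-P)^{\mathsf T}D^2\varphi(t,x)(I-P)\big)\le-\eta \tag{4}$$

for all $E$, all $|y|\le\tau$, and all $(t,x)$ in the cylinder $[t_*-\tau,t_*+\tau]\times B_\tau(x_*)$.

Take $\tau$ so small that the cylinder lies in $(-T,T)\times\mathbb R^d$ and that $(t_*,x_*)$ is the only maximum point of $\bar u-\varphi$ in it. Let $\mathcal O$ be the part of the cylinder where $|x-x_*|\ge\tau/2$ or $t\ge t_*+\tau/2$. Then $\bar u-\varphi\le-4\theta$ on $\mathcal O$ for some $\theta>0$. Choose $\rho\in(0,\tau]$, independent of $N$, such that $|w_N(j,x+y)-w_N(j,x)|\le\theta$ for $x\in B_\tau(x_*)$ and $y\in B_\rho$. By compactness, for large $N$,

$$w_N(j,x+y)-\varphi(t_j,x)\le-2\theta\qquad\text{for }(t_j,x)\in\mathcal O,\ y\in B_\rho. \tag{5}$$

Define, for $y\in\mathbb R^d$,

$$g_j(y)\doteq\max\Big\{-2\theta,\ \max_{x\in B_\tau(x_*)}\big[w_N(j,x+y)-\varphi(t_j,x)\big]\Big\}.$$

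A cut of $w_N(j,.)$ with slope $p$ contributes the function $p\cdot y+\text{const}$. Hence, if $k<d$, then $g_j$ is a maximum of at most $K_N+1$ affine functions.

*Step 2: one time step.* Let $|t_j-t_*|\le\tau/2$, and let $y\in B_\rho$ satisfy $g_j(y)>-2\theta$. By (5), the inner maximum is attained at a point $x\in B_{\tau/2}(x_*)$. Fix $\gamma\in\Gamma$, and write $b,\sigma,f$ for the coefficients at $(t_j,x+y,\gamma)$. Let $z$ be a function of $\xi$ with $\mathbf Ez=0$, $|z|\le1$ and $\|z\|_4\le C\sqrt h$. Put

$$\Delta\doteq hb+\sqrt h\,\sigma\xi-z,\qquad\text{so that}\qquad\Psi(j,x+y,\gamma,\xi)=(x+\Delta)+(y+z).$$

On the event $\{|\Delta|\le\tau/2\}$, the definition of $g_{j+1}$ gives

$$w_N\big(j+1,\Psi(j,x+y,\gamma,\xi)\big)\le g_{j+1}(y+z)+\varphi(t_{j+1},x+\Delta).$$

Off this event, (2) shows that the left side exceeds the right side by at most $C|\Delta|^4$. Since $\mathbf E|\Delta|^4\le Ch^2$, the subsolution property yields

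$$g_j(y)\le\mathbf E\,g_{j+1}(y+z)+hf+\mathbf E\,\varphi(t_{j+1},x+\Delta)-\varphi(t_j,x)+Ch^2. \tag{6}$$

The choice $z=0$ and Taylor's formula give

$$g_j(y)\le g_{j+1}(y)+Ch. \tag{7}$$

Now let $k<d$. Choose $R=R_N\to\infty$ so slowly that $K_N^{1/(k+1)}R\sqrt h\to0$. Put $s\doteq2C_1R\sqrt h$, where $C_1$ bounds all the matrices $P\sigma$ that occur. Suppose that $y$ is $s$-flat for $g_{j+1}$, with subspace $E$. Take $z\doteq\sqrt h\,P\sigma\xi^R$. Then $z$ is centered and lies in $E\cap B_s$, so that $\mathbf E\,g_{j+1}(y+z)=g_{j+1}(y)$. Moreover,

$$\Delta=hb+\sqrt h\,(I-P)\sigma\xi+\sqrt h\,P\sigma(\xi-\xi^R),$$

and the last term is centered, with $L^2$ norm $o(\sqrt h)$. Let $\gamma$ be a minimizer for the Hamiltonian in (4) at $t=t_j$. Taylor's formula in (6) gives $g_j(y)\le g_{j+1}(y)-\eta h+o(h)$, uniformly in $j$ and $y$. Hence, for large $N$,

$$g_j(y)\le g_{j+1}(y)\qquad\text{if }y\text{ is }s\text{-flat for }g_{j+1}. \tag{8}$$

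If $k=d$, the same argument with $E=\{0\}$ and $z=0$ gives this inequality for every $y\in B_\rho$. Both (7) and (8) are trivial when $g_j(y)=-2\theta$.

*Step 3: averaging.* Let $G_j$ be the average of $g_j$ over $B_\rho$. By Lemma 2, the fraction of $B_\rho$ not covered by (8) tends to zero, uniformly in $j$. Together with (7) this gives $G_j\le G_{j+1}+o(h)$.

Along a subsequence, choose indices $j_0$ with $t_{j_0}\to t_*$ and $w_N(j_0,x_*)\to\bar u(t_*,x_*)$. Then $G_{j_0}\ge-\theta-o(1)$. Let $j_1$ be the first index with $t_{j_1}\ge t_*+\tau/2$. Then $G_{j_1}=-2\theta$ by (5). Summing over the $O(1/h)$ steps in between, we obtain $-\theta\le-2\theta+o(1)$, a contradiction. □

## 5 A construction of subsolutions

Let $(\vartheta_j)$ be independent uniform random variables, independent of $(\xi_j)$.

**Definition 3.** An *observer with $K$ states* is a sequence $(S_j)$ with values in a set of $K$ elements that starts from a fixed state and satisfies $S_{j+1}=\Phi_j(S_j,\xi_{j+1},\vartheta_{j+1})$ for some measurable maps $\Phi_j$.

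We first show that $O(n^{k/2})$ states suffice to follow $k$ directions of the noise for $n$ steps. We then turn states into cuts.

**Lemma 3.** *Let $Q$ be a $k\times d_1$ matrix with orthonormal rows, and put $Z_n\doteq Q(\xi_1+\dots+\xi_n)$. For every $\eta>0$ and $n\in\mathbb N$ there are an observer with at most $C(\eta)\,n^{k/2}$ states and a function $\hat Z$ of $S_n$ such that $\mathbf E|\hat Z-Z_n|^2\le\eta n$.*

*Proof.* Let $\varepsilon\le1\le R$. Put $Y_0\doteq0$. Obtain $Y_{j+1}$ by rounding each coordinate of $Y_j+Q\xi_{j+1}$, randomly and without bias, to a neighboring point of $\varepsilon\mathbb Z$. The rounding errors are martingale differences, so $\mathbf E|Y_n-Z_n|^2\le k\varepsilon^2n$. By Doob's inequality, $\max_{j\le n}|Y_j|$ exceeds $R\sqrt n$ with probability at most $C/R^2$.

The observer stores $Y_j$ until $|Y_j|>R\sqrt n$, and then enters an absorbing state. Put $\hat Z\doteq0$ in that state and $\hat Z\doteq Y_n$ otherwise. There are at most $(2R\sqrt n/\varepsilon+1)^k+1$ states. Since $\mathbf E|Z_n|^4\le Cn^2$, the Cauchy-Schwarz inequality gives $\mathbf E|\hat Z-Z_n|^2\le(k\varepsilon^2+C/R)\,n$. Take $\varepsilon$ small and $R$ large. □

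Consider an observer running from step $j_0$ to step $j_1$, a point $x$, and controls of the form $\gamma_j=\gamma_j(S_j)$. Let $(X_j)$ be the state sequence with $X_{j_0}=x$, and put $\bar X_j\doteq\mathbf E[X_j\mid S_j]$. The system function is affine in the state, and $(\xi_{j+1},\vartheta_{j+1})$ is independent of $(X_j,S_j)$. Therefore

$$\bar X_{j_0}=x,\qquad\bar X_{j+1}=\mathbf E\big[\Psi(j,\bar X_j,\gamma_j,\xi_{j+1})\mid S_{j+1}\big]. \tag{9}$$

For a convex function $g:\mathbb R^d\to\mathbb R$, define the *aggregated costs* as the minimum over such controls

$$J\doteq\min\ \mathbf E\Big[\sum_{j=j_0}^{j_1-1}hf(t_j,\bar X_j,\gamma_j)+g(\bar X_{j_1})\Big].$$

**Lemma 4.** *If the observer has $K$ states, there are functions $w_{j_0},\dots,w_{j_1}$, each a maximum of at most $K$ affine functions, such that $w_{j_1}\le g$, $w_j\le\mathcal L_j(w_{j+1})$ for $j_0\le j<j_1$, and $w_{j_0}(x)=J$.*

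*Proof.* At each step, discard the states of probability zero. Then $J$ is the value of a finite-dimensional convex program in the variables $\bar X_j(i)$ and $\gamma_j(i)$, with the affine constraints (9). If arbitrary vectors are added to the right sides of (9), the program stays feasible with finite value. This value is convex in the perturbation, so it has a subgradient at zero. Hence there are multipliers $p_j=p_j(S_j)$ such that $J$ is the infimum of

$$p_{j_0}\cdot(x-\bar X_{j_0})+\mathbf E\Big[\sum_{j=j_0}^{j_1-1}\Big(hf(t_j,\bar X_j,\gamma_j)+p_{j+1}\cdot\big(\Psi(j,\bar X_j,\gamma_j,\xi_{j+1})-\bar X_{j+1}\big)\Big)+g(\bar X_{j_1})\Big]$$

over all $\bar X_j(i)\in\mathbb R^d$ and $\gamma_j(i)\in\Gamma$. This minimization separates over the pairs $(j,i)$. Put

$$a_j(i)\doteq\inf_{y,\gamma}\Big\{hf(t_j,y,\gamma)+\mathbf E\big[p_{j+1}\cdot\Psi(j,y,\gamma,\xi_{j+1})\mid S_j=i\big]-p_j(i)\cdot y\Big\}$$

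for $j<j_1$, and $a_{j_1}(i)\doteq\inf_y\{g(y)-p_{j_1}(i)\cdot y\}$. Then $J=p_{j_0}\cdot x+\mathbf E\sum_{j}a_j(S_j)$, and in particular all $a_j(i)$ are finite. Define

$$\ell_{j,i}(y)\doteq p_j(i)\cdot y+\mathbf E\Big[\sum_{l=j}^{j_1}a_l(S_l)\Bigm|S_j=i\Big],\qquad w_j\doteq\max_i\ell_{j,i}.$$

Then $w_{j_1}\le g$ and $w_{j_0}(x)=J$. The definition of $a_j(i)$ and the Markov property of the observer give, for all $y$ and $\gamma$,

$$\ell_{j,i}(y)\le hf(t_j,y,\gamma)+\mathbf E\big[\ell_{j+1,S_{j+1}}\big(\Psi(j,y,\gamma,\xi_{j+1})\big)\mid S_j=i\big]. \tag{10}$$

Since $\xi_{j+1}$ is independent of $S_j$, this implies $w_j\le\mathcal L_j(w_{j+1})$. □

Fix $k$. Let $\mathcal S$ be the set of all sequences $(w_N)$ of nonnegative subsolutions of size $O(N^{k/2})$. It is closed under finite maxima. For $t\in(-T,T]$ define

$$U(t,x)\doteq\sup_{(w_N)\in\mathcal S}\ \liminf_{N\to\infty}w_N\big(\lfloor t/h\rfloor,x\big).$$

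Let $U_*$ be the lower semicontinuous envelope of $U$, and put $\Lambda(t,x)\doteq\frac12\max_\gamma|\sigma(t,x,\gamma)|^2$.

**Lemma 5.** *Let $-T<t<t+\delta\le T$, and let $\psi\le U(t+\delta,.)$ be smooth with compact support. Suppose that $\beta\ge0$, $0\le A\le D^2\psi(x)+\beta I$ and $\operatorname{rank}A\le k$. Then*

$$U(t,x)\ge\psi(x)+\delta\big(H(t,x,D\psi(x),A)-\beta\Lambda(t,x)\big)-o(\delta).$$

*The error term is uniform in $t$, and uniform over bounded $|x|$, $\beta$ and $\|\psi\|_{C^3}$.*

*Proof.* Put $j_0\doteq\lfloor t/h\rfloor$, $j_1\doteq\lfloor(t+\delta)/h\rfloor$ and $p\doteq D\psi(x)$. Sums run over $j_0\le j<j_1$, and $N$ is large.

Take a maximum of elements of $\mathcal S$ that are nearly optimal at time $t+\delta$ at the points of a fine finite net in the support of $\psi$. By the uniform Lipschitz bound and nonnegativity, we obtain $(w_N)\in\mathcal S$ with $w_N(j_1,.)\ge\psi-\delta^2$ on $\mathbb R^d$ for large $N$.

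Let $\sigma_*$ be as in Lemma 1(b), and put $Z\doteq\sqrt h\,A^{1/2}\sigma_*\sum\xi_{j+1}$. The matrix $A^{1/2}\sigma_*$ has rank at most $k$. Lemma 3 with $\eta=\delta$ therefore provides an observer with at most $C(\delta)N^{k/2}$ states and a function $\hat Z$ of $S_{j_1}$ with $\|\hat Z-Z\|_2\le C\delta$.

Apply Lemma 4 to this observer and $g\doteq w_N(j_1,.)$. Use $w_N(j,.)$ for $j\ge j_1$, the functions $\max\{w_j,0\}$ for $j_0\le j<j_1$, and zero for $j<j_0$. This defines an element of $\mathcal S$, so that $U(t,x)\ge\liminf_NJ$.

To estimate $J$, fix controls $\gamma_j(S_j)$. Write $f_j,b_j,\sigma_j$ for the coefficients at $(t,x,\gamma_j)$, and put $Y\doteq\bar X_{j_1}-x$. By (1) and Jensen's inequality, $\|\bar X_j-x\|_4\le C\sqrt\delta$. The continuity and the Lipschitz bounds of the coefficients give

$$\mathbf E\sum hf(t_j,\bar X_j,\gamma_j)=\mathbf E\sum hf_j+o(\delta),\qquad\mathbf EY=\mathbf E\sum hb_j+o(\delta),$$

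and

$$\Big\|X_{j_1}-x-\sqrt h\sum\sigma_j\xi_{j+1}\Big\|_2=o(\sqrt\delta). \tag{11}$$

In particular, $\frac12\mathbf E|Y|^2\le\delta\Lambda(t,x)+o(\delta)$. By Taylor's formula and $D^2\psi(x)\ge A-\beta I$,

$$\mathbf E\,g(\bar X_{j_1})\ge\psi(x)+p\cdot\mathbf EY+\tfrac12\mathbf E|A^{1/2}Y|^2-\beta\delta\Lambda(t,x)-o(\delta).$$

Since $\hat Z$ is a function of $S_{j_1}$, we have

$$\begin{aligned}
\tfrac12\mathbf E|A^{1/2}Y|^2&\ge\mathbf E\big[\hat Z\cdot A^{1/2}Y\big]-\tfrac12\mathbf E|\hat Z|^2\\
&=\mathbf E\big[\hat Z\cdot A^{1/2}(X_{j_1}-x)\big]-\tfrac12\mathbf E|\hat Z|^2\\
&=\mathbf E\sum h\Big(\langle\sigma_j,A\sigma_*\rangle-\tfrac12\langle\sigma_*,A\sigma_*\rangle\Big)+o(\delta).
\end{aligned}$$

In the last line we replaced $\hat Z$ by $Z$ and used (11). Add these estimates and apply Lemma 1(b) to each $\gamma_j$. This gives

$$J\ge\psi(x)+(j_1-j_0)h\,H(t,x,p,A)-\beta\delta\Lambda(t,x)-o(\delta),$$

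uniformly for large $N$. Now let $N\to\infty$. □

**Proposition 2.** *We have $U_*(T,.)\ge F$. Moreover, let $\varphi$ be smooth and let $U_*-\varphi$ have a local minimum at $(t,x)$, $t<T$. If $\beta\ge0$ and $0\le M\le D^2\varphi(t,x)+\beta I$, then at this point*

$$\partial_t\varphi+H_k(t,x,D\varphi,M)\le\beta\Lambda(t,x). \tag{12}$$

*Proof.* We may assume that the minimum is zero. Since $U_*\ge0$, multiplying $\varphi$ by a cutoff function makes it compactly supported with $\varphi\le U_*$ everywhere. Let $A$ attain the maximum in $H_k(t,x,D\varphi(t,x),M)$. Choose $(s_n,x_n)\to(t,x)$ with $U(s_n,x_n)\to U_*(t,x)$.

For small $\delta$ and large $n$, Lemma 5 applies at $(s_n,x_n)$, with $\psi\doteq\varphi(s_n+\delta,.)$ and with $\beta+C\delta$ in place of $\beta$. Letting $n\to\infty$, we get

$$\varphi(t,x)\ge\varphi(t+\delta,x)+\delta\big(H(t,x,D\varphi(t,x),A)-\beta\Lambda(t,x)\big)-o(\delta).$$

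Division by $\delta$ gives (12).

Now let $\ell\le F$ be affine with $\ell(x)=F(x)$. The function equal to $\max\{\ell,0\}$ at step $N$ and to zero before is a subsolution, so $U(T,.)\ge\max\{\ell,0\}$. Let $\psi$ be $\ell$ times a cutoff function equal to one near $x$. Lemma 5 with $A=0$ gives $U(T-\delta,x')\ge\ell(x')-C\delta$ for $x'$ near $x$. Hence $U_*(T,x)\ge F(x)$. □

## 6 Convergence

The Hamiltonian $H_k$ is defined only on nonnegative matrices, and a penalty at infinity destroys the convexity of test functions. The parameter $\beta$ in (12) is what allows the usual comparison argument to go through.

**Proposition 3.** *Every $k$-subsolution $u$ satisfies $u\le U_*$.*

*Proof.* For $\varepsilon>0$ put

$$\chi(t,x)\doteq\varepsilon e^{-\lambda t}(1+|x|^2)^2,\qquad\tilde\chi\doteq\chi+\frac\varepsilon{t+T}.$$

Since $b$ and $\sigma$ grow at most linearly, we can fix $\lambda$ such that

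$$\max_\gamma|b|\,|D\chi|+\Lambda\,|D^2\chi|\le(\lambda-1)\chi.$$

It suffices to rule out $\sup(u-U_*-\tilde\chi)>0$.

Suppose that this supremum is positive. For large $\alpha$, the function

$$u(t,x)-U_*(t,y)-\tilde\chi(t,y)-\tfrac\alpha2|x-y|^2$$

attains its maximum at a point $(t,x,y)$. These points stay in a compact subset of $(-T,T]\times\mathbb R^{2d}$, and $\alpha|x-y|^2\to0$ as $\alpha\to\infty$ (Crandall et al., 1992, Lemma 3.1). As $u(T,.)\le F\le U_*(T,.)$, we have $t<T$ for large $\alpha$. Put $p\doteq\alpha(x-y)$.

We apply the parabolic theorem on sums (Crandall et al., 1992, Theorem 8.3), with time reversed. It requires a one-sided bound on the time derivatives of test functions whose other derivatives are bounded, and this is supplied by (3) and (12). It yields $a\in\mathbb R$ and symmetric matrices $M,M'$ such that:

- $(a,p,M)$ lies in the closed parabolic superjet of $u$ at $(t,x)$;
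- $(a,p,M')$ lies in the closed parabolic subjet of $U_*+\tilde\chi$ at $(t,y)$;
- $v\cdot Mv-v'\cdot M'v'\le3\alpha|v-v'|^2$ for all $v,v'$.

Convexity of $u$ gives $M\ge0$, and hence $M'\ge0$. Inequalities (3) and (12) pass to closed jets by the continuity of $H_k$; in (12) one enlarges $\beta$ slightly before taking the limit. Thus $a+H_k(t,x,p,M)\ge0$ and, with $\beta\doteq|D^2\chi(t,y)|$,

$$a-\partial_t\tilde\chi+H_k(t,y,p-D\chi,M')\le\Lambda\,|D^2\chi|.$$

Since $\partial_t\tilde\chi\le-\lambda\chi$, these two inequalities imply

$$\varepsilon e^{-\lambda T}\le\chi(t,y)\le H_k(t,x,p,M)-H_k(t,y,p,M').$$

Apply Lemma 1(d) to a maximizer $A$ in $H_k(t,x,p,M)$. It shows that the right side is at most

$$\max_\gamma\Big\{|f(t,x,\gamma)-f(t,y,\gamma)|+|p|\,|b(t,x,\gamma)-b(t,y,\gamma)|+\tfrac{3\alpha}2|\sigma(t,x,\gamma)-\sigma(t,y,\gamma)|^2\Big\}.$$

This is at most $C(|x-y|+\alpha|x-y|^2)$, which tends to zero. We have a contradiction. □

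*Proof of Theorem 1.* By Proposition 1, the upper limit of each element of $\mathcal S$ is a $k$-subsolution, so $U\le V^{(k)}$. By Proposition 3, $V^{(k)}\le U_*$. Therefore

$$V^{(k)}=U=U_*. \tag{13}$$

Under the hypothesis of (a), each element of $\mathcal S$ eventually has size at most $K_N$. So (a) follows from (13). For (b), choose subsolutions $w_N$ of size at most $K_N$ with $w_N(0,x_0)\ge V_{N,K_N}(x_0)-1/N$, and apply Proposition 1 to $\max\{w_N,0\}$. With $k=d$, that proposition also applies to $w_N=V_N$. Together with (a), this gives $V_N(0,x_0)\to V^{(d)}(0,x_0)$.

By (13), $V^{(k)}$ is lower semicontinuous and obeys the bound (2). Being convex in $x$, it is locally Lipschitz in $x$, uniformly in $t$. Its upper semicontinuous envelope therefore satisfies (i) of Definition 2. The envelope satisfies (ii) by the stability of subsolutions under suprema (Crandall et al., 1992, Lemma 4.2). It is thus a $k$-subsolution, and so it equals $V^{(k)}$. □

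*Proof of Corollary 1.* The upper bound in (a) follows from (13) and the definition of $U$. If $K_N(v)/N^{k/2}\to0$ along a subsequence, then Proposition 1, with $k-1$ in place of $k$, gives $v\le V^{(k-1)}(0,x_0)$. This proves the lower bound. For (b) we may assume $r\le d$, and then $V^{(r)}=V^{(d)}$ by Lemma 1(c). □

## 7 Bounds for a fixed number of steps

For a random walk, the argument of Section 4 gives an explicit estimate. Let $Q$ be an $r\times d_1$ matrix with orthonormal rows, and put $Z_n\doteq Q(\xi_1+\dots+\xi_n)$. Define

$$e(n,K)\doteq\inf\ \frac1n\,\mathbf E\big|Z_n-\hat z(S_n)\big|^2,$$

where the infimum is over all observers with $K$ states and all maps $\hat z$ from their states to $\mathbb R^r$.

**Theorem 3.** *Assume (A4), and let $0\le k<r$. There is a constant $C$, depending only on $r$ and $\mathbf E|\xi|^4$, such that for all $n$ and $K$,*

$$e(n,K)\ge r-\big(\sqrt k+Cq^{1/3}\big)^2,\qquad q\doteq\frac{K^{1/(k+1)}}{\sqrt n}.$$

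*If $n^{k/2}\ll K_n\ll n^{(k+1)/2}$, then $e(n,K_n)\to r-k$.*

*Proof.* Put $\zeta\doteq Q\xi$. Given an observer and a map $\hat z$, define affine functions on $\mathbb R^r$ by

$$\ell_{n,i}(x)\doteq2\hat z(i)\cdot x-|\hat z(i)|^2,\qquad\ell_{j,i}(x)\doteq\mathbf E\,\ell_{j+1,\Phi_j(i,\xi,\vartheta)}(x+\zeta).$$

The functions $w_j\doteq\max_i\ell_{j,i}$ satisfy

$$w_n(x)\le|x|^2,\qquad w_j(x)\le\mathbf E\,w_{j+1}(x+\zeta), \tag{14}$$

and $w_0(0)\ge\mathbf E\,\ell_{n,S_n}(Z_n)=nr-\mathbf E|Z_n-\hat z(S_n)|^2$. It is therefore enough to show that any maxima of $K$ affine functions satisfying (14) obey

$$w_0(0)\le n\big(\sqrt k+Cq^{1/3}\big)^2. \tag{15}$$

For $\lambda>1$ put $g_j(y)\doteq\sup_x\{w_j(x+y)-\lambda|x|^2\}$. This is again a maximum of $K$ affine functions. We have $g_0\ge w_0$ and $g_n(y)\le\lambda|y|^2/(\lambda-1)$. Let $z$ be a bounded centered function of $\zeta$. Then

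$$w_{j+1}(x+y+\zeta)\le g_{j+1}(y+z)+\lambda|x+\zeta-z|^2 .$$

Taking expectations and using (14), we get

$$g_j(y)\le\mathbf E\,g_{j+1}(y+z)+\lambda\,\mathbf E|\zeta-z|^2.$$

The choice $z=0$ gives $g_j\le g_{j+1}+\lambda r$. If $y$ is $s$-flat for $g_{j+1}$, with subspace $E$ of dimension $r-k$, let $z$ be the orthogonal projection of $\zeta^{s/2}$ onto $E$. This gives

$$g_j(y)\le g_{j+1}(y)+\lambda\big(k+4\,\mathbf E|\xi|^4/s^2\big).$$

Use this with $s=1,2,4,\dots$, and let $D_s$ be the set of points that are not $s$-flat. Then

$$g_j\le g_{j+1}+\lambda\Big(k+C\sum_{l\ge0}4^{-l}\,\mathbf 1_{D_{2^l}}\Big).$$

Average over $B_\rho$, apply Lemma 2 in dimension $r$, and sum over $j$. By Jensen's inequality the average of $g_0$ is at least $w_0(0)$. Hence

$$w_0(0)\le\frac{\lambda}{\lambda-1}\rho^2+\lambda L,\qquad L\doteq n\Big(k+\frac{CK^{1/(k+1)}}\rho\Big).$$

The minimum of the right side over $\lambda$ is $(\rho+\sqrt L)^2$. The choice $\rho\doteq\sqrt n\,q^{1/3}$ gives $L=n(k+Cq^{2/3})$, and (15) follows.

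For the last assertion it remains to show that $\limsup e(n,K_n)\le r-k$. Apply Lemma 3 to the first $k$ rows of $Q$, and estimate the other coordinates by zero. □

*Remark 1.* Let $b=0$, $f=0$, $\sigma=I$ and $F(x)=|x|^2$. Then $|x|^2+k(T-t)$ is a $k$-subsolution, so $V^{(k)}(0,0)\ge kT$. For $k<d$, the rescaled bound (15) and Theorem 1 give the reverse inequality. For $k=d$ it follows from $V_N(0,0)=dT$.

*Proof of Theorem 2.* Let $w(j,.)=\max_{i\le K}\ell_{j,i}$ be a subsolution. We first construct an observer satisfying (10), which is the converse of Lemma 4.

Fix $j$ and $i$. The measurable maps $\pi$ from $\mathbb R^{d_1}$ to the probability vectors on $\{1,\dots,K\}$ form a convex, weakly compact subset of $L^2(\mu;\mathbb R^K)$. Consider

$$hf(t_j,y,\gamma)+\mathbf E\sum_l\pi_l(\xi)\,\ell_{j+1,l}\big(\Psi(j,y,\gamma,\xi)\big)-\ell_{j,i}(y).$$

This expression is convex and continuous in $(y,\gamma)$, and affine and weakly continuous in $\pi$. By the subsolution property, its maximum over $\pi$ is nonnegative for each $(y,\gamma)$. By the minimax theorem (Sion, 1958), a single $\pi$ makes it nonnegative for all $(y,\gamma)$. Let the observer move from $i$ to $l$ with probability $\pi_l(\xi_{j+1})$, and let it start from a cut that is active at $x_0$. Then (10) holds.

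Let $(X_j)$ be the state sequence starting from $x_0$ under any feedback policy, with controls $\gamma_j$. Iterating (10) gives

$$w(0,x_0)\le\mathbf E\Big[\sum_{j<N}hf(t_j,X_j,\gamma_j)+\ell_{N,S_N}(X_N)\Big].$$

Let $\hat x(i)$ be the minimizer of the nonnegative function $F-\ell_{N,i}$. By strong convexity, $F(x)-\ell_{N,i}(x)\ge\kappa|x-\hat x(i)|^2$. The expected costs of the policy are therefore at least

$$w(0,x_0)+\kappa\,\mathbf E|X_N-\hat x(S_N)|^2. \tag{16}$$

Write $\sigma(T)=BQ$, where $Q$ has $r$ orthonormal rows and $B$ is injective, with smallest singular value $s>0$. For $h\le\delta\le T$ put $n\doteq\lfloor\delta/h\rfloor$, so that $n\ge\delta/(2h)$. Then

$$X_N=X_{N-n}+\sqrt h\,BZ+Y,\qquad Z\doteq Q(\xi_{N-n+1}+\dots+\xi_N),$$

where, by (1),

$$\|Y\|_2\le C\delta+\sqrt\delta\max_{t\ge T-\delta}|\sigma(t)-\sigma(T)|.$$

Fix $\delta$, independently of $N$ and of the policy, such that this bound is at most $s\sqrt\delta/4$.

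By Theorem 3 with $k=r-1$, there is $q_0\in(0,1]$ such that $e(n,K)\ge1/2$ whenever $K^{1/r}\le q_0\sqrt n$. Put $c\doteq(q_0^2\delta/(2T))^{r/2}$. Then $1\le K\le cN^{r/2}$ implies both $h\le\delta$ and $K^{1/r}\le q_0\sqrt n$.

Condition on the history up to step $N-n$. This fixes $X_{N-n}$ and $S_{N-n}$, and the rest of $(S_j)$ is an observer with $K$ states. Applying a left inverse of $B$ with operator norm $1/s$, we obtain

$$\|X_N-\hat x(S_N)\|_2\ge s\sqrt{hn\,e(n,K)}-\|Y\|_2\ge\frac{s\sqrt\delta}2-\frac{s\sqrt\delta}4.$$

Insert this in (16) and take the infimum over policies. This proves the first assertion, with $\varepsilon_0\doteq\kappa s^2\delta/16$. The second follows from the first, Corollary 1(b), and the convergence of $V_N(0,x_0)$. □

## 8 Remarks on implementation and extensions

The hyperplane version of Fischer's scheme adds at most one cut per time step for each simulated trajectory. Under the hypotheses of Theorem 2, and started from the zero subsolution, it needs at least $cN^{r/2}-1$ trajectories to bring its error below $\varepsilon_0$. No rule for sampling trajectories or selecting cuts can change this. Refining the time grid while keeping the number of cuts fixed eventually removes all the benefit of modeling the noise from the lower bound.

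In SDDP the control is often chosen after the noise of the current step has been observed. The corresponding operator has the infimum inside the expectation and is smaller than $\mathcal L_j$. Its subsolutions are thus subsolutions in our sense, and the upper bounds on $V_{N,K}$ apply to them.

The results count the affine pieces of one function per time step. They do not bound the storage needed by sums of maxima, as in multicut methods, since such a sum can have many more pieces than its terms. Nor do they cover cones or other curved base functions.

The subsolutions of Section 5 keep $k$ directions of the noise fixed over a block of many time steps. We do not claim that forward simulation finds subsolutions this small. The constant in the bound $O(N^{r/2})$ depends on the accuracy, on the problem and on $d$, and the proof does not estimate it.

Finally, if $K_N$ is of exact order $N^{k/2}$ with $1\le k\le d$, then Theorem 1 places all limit points of $V_{N,K_N}(x_0)$ between $V^{(k-1)}(0,x_0)$ and $V^{(k)}(0,x_0)$. The shape of the transition between two steps remains open.

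## Appendix

### A Proof of Lemma 1

(a) The matrices admitted in the definition of $H_k$ are exactly those of the form $M^{1/2}\Pi M^{1/2}$ with $0\le\Pi\le I$ and $\operatorname{rank}\Pi\le k$. These $\Pi$ form a compact set that does not depend on $M$, so $H_k$ is continuous. If $\sigma$ is not controlled, we maximize $\operatorname{tr}(\Pi M^{1/2}\sigma\sigma^{\mathsf T}M^{1/2})$. The maximum is the sum of the $k$ largest eigenvalues of $M^{1/2}\sigma\sigma^{\mathsf T}M^{1/2}$. This matrix has the same nonzero eigenvalues as $\sigma^{\mathsf T}M\sigma$.

(b) Denote the left side of the asserted inequality by $G(\gamma)$. It is convex in $\gamma$, and $G(\gamma_*)=H(t,x,p,A)$. The function minimized in the definition of $H$ equals

$$G(\gamma)+\tfrac12\big\langle\sigma(t,x,\gamma)-\sigma_*,\,A\,(\sigma(t,x,\gamma)-\sigma_*)\big\rangle=G(\gamma)+O(|\gamma-\gamma_*|^2).$$

If $G(\gamma)<G(\gamma_*)$ for some $\gamma$, then $G$ would decrease at least linearly along the segment from $\gamma_*$ to $\gamma$. This contradicts the minimality of $\gamma_*$.

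(c) Apply (b) with $M$ in place of $A$. Let $\Pi$ be the orthogonal projection onto the range of $M^{1/2}\sigma_*$, and put $A\doteq M^{1/2}\Pi M^{1/2}$. Then $A$ is admitted in $H_k$, and $A\sigma_*=M\sigma_*$. For every matrix $\sigma$,

$$\tfrac12\langle\sigma,A\sigma\rangle\ge\langle\sigma,A\sigma_*\rangle-\tfrac12\langle\sigma_*,A\sigma_*\rangle=\langle\sigma,M\sigma_*\rangle-\tfrac12\langle\sigma_*,M\sigma_*\rangle.$$

Hence $H(t,x,p,A)\ge H(t,x,p,M)$. The inequality $H_k\le H$ holds by monotonicity.

(d) For every $v'$ we have

$$\sup_v\big\{v\cdot Av-\alpha|v-v'|^2\big\}\le v'\cdot M'v'<\infty.$$

All eigenvalues of $A$ are therefore smaller than $\alpha$, and the supremum equals $v'\cdot A'v'$ with $A'\doteq\alpha A(\alpha I-A)^{-1}$. This matrix has the required properties. □
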